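# Minimum Differentiation from Two Moments: A Short Proof of the Geometric Forces Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the Geometric Forces Condition of Labarthe and Kerzreho for logit competition on a compact Riemannian manifold. At an interior critical point of average mismatch where their force matrices $\mathbf\Psi$ and $\mathbf\Phi$ are defined, every concentrated equilibrium satisfies $\mathbf\Psi\succeq\xi\mathbf\Phi$. The inequality is strict if the equilibrium is strict to second order, which is the property used in the original argument. Our proof expands one scalar geometric series and takes an expectation. It needs no Hessian of the choice probabilities, no price derivatives, and no exchange of second derivatives with an integral. The second-order qualification cannot be removed: on the unit segment with quadratic costs and at least eight firms, we exhibit a strict global Nash equilibrium with $\mathbf\Psi=\xi\mathbf\Phi$.

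## 1. Introduction

Whether competitors choose identical products is a basic question in the theory of horizontal differentiation. Hotelling (1929) argued that they do, while d'Aspremont, Gabszewicz and Thisse (1979) reached the opposite conclusion with quadratic costs. De Palma, Ginsburgh, Papageorgiou and Thisse (1985) recovered agglomeration on the segment when logit tastes are sufficiently heterogeneous. In spatial voting, Lin, Enelow and Dorussen (1999) study convergence to the point of least total distance, and Schofield (2007) gives an eigenvalue test for convergence under logit choice and quadratic Euclidean costs. Labarthe and Kerzreho (2026), hereafter LK, bring the question to compact Riemannian manifolds. Their central result, the Geometric Forces Condition (their Theorem 2), states that a strict concentrated equilibrium requires $\mathbf\Psi\succ\xi\mathbf\Phi$: a centripetal matrix must dominate a multiple of a centrifugal one.

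This paper derives that condition from the observation that *a deviation affects each consumer through a single number, the change in her mismatch cost, and only the first two moments of this number matter locally.* LK split the profit Hessian into price and location blocks, differentiate each choice probability twice on the manifold, integrate, and substitute the equilibrium markup. The integration is delicate because distance is singular on the cut locus, which can contribute a term of its own (Hotz, Le and Wood, 2024). We expand the choice probability in the cost change instead. The triangle inequality then controls the remainder for all consumers at once. The device is that of Pratt (1964) for small risks, and the condition itself is due to LK.

We obtain three results, for interior critical points at which the two matrices are defined. First, every concentrated local equilibrium satisfies the weak inequality, and one that is strict to second order satisfies the strict inequality. Second, the same expansion yields the markup and a local converse. Third, the statement of LK needs a correction. Their proof takes a strict maximum to have a negative definite Hessian. If "strict" only means that every deviation loses money, the statement is false, and we give a counterexample. With that meaning we prove it whenever $\mathbf\Psi-\xi\mathbf\Phi$ is nonsingular, which includes every case in which its conclusion can hold.

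## 2. Product Space, Demand and Equilibrium

### 2.1. General setup

The product space is a smooth, compact, connected Riemannian manifold $\mathcal M$ of dimension $d\ge1$, possibly with boundary. Its intrinsic distance is $d_{\mathcal M}$. Consumers $x$ are distributed by normalized volume, and $\mathbb E$ denotes the average over $x$.

Fix $\alpha\ge1$ and $\beta>0$. Each of $N\ge2$ firms has marginal cost $c$ and simultaneously chooses a location $y_i\in\mathcal M$ and a price $p_i\ge c$. Choice probabilities and profits are
$$
f_i(x)=\frac{e^{-\beta(d_{\mathcal M}(x,y_i)^\alpha+p_i)}}{\sum_{j=1}^N e^{-\beta(d_{\mathcal M}(x,y_j)^\alpha+p_j)}},\qquad \Pi_i=(p_i-c)\,\mathbb E f_i .
$$
The average mismatch is $D_\alpha(y)=\mathbb E\,d_{\mathcal M}(x,y)^\alpha$. Throughout, $\bar y$ is an interior point of $\mathcal M$. For a symmetric matrix $A$ on $T_{\bar y}\mathcal M$ we write $A[v]=\langle Av,v\rangle$.

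**Definition 1 (The forces of LK).** Let $g(x)$ be the gradient of $y\mapsto d_{\mathcal M}(x,y)^\alpha$ at $\bar y$. The *centrifugal matrix*, the *centripetal matrix* and the *scaling factor* are
$$
\mathbf\Phi=\mathbb E[g\otimes g],\qquad \mathbf\Psi=\nabla^2D_\alpha(\bar y),\qquad \xi=\beta\,\frac{N-2}{N}.
$$

**Assumption 1 (The matrices are defined).** *The gradient $g(x)$ exists for almost every $x$, and $D_\alpha$ is twice differentiable at $\bar y$.*

LK work with both properties (their Appendix A).

*Remark 1 (The meaning of $\mathbf\Psi$).* LK write $\mathbf\Psi$ as an expected Hessian and identify it with $\nabla^2D_\alpha(\bar y)$, singular contributions included (their Sections 5.1, 8.1 and 8.2). We follow this usage. The average of the classical, almost-everywhere Hessian can be different: on a circle with $\alpha=2$ it equals $2$, although $D_2$ is constant. Appendix A proves the necessary condition for that matrix as well, without assuming that $\nabla^2D_\alpha$ exists. It excludes only $\alpha=d=1$, where LK explicitly use weak derivatives.

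### 2.2. Concentrated outcomes

In a *concentrated outcome*, all firms choose the same pair $(\bar y,\bar p)$. Let $m=\bar p-c$, so that each earns $m/N$. Let $\ell(v,s)$ be the profit that one firm loses by moving to $\exp_{\bar y}v$ and charging $\bar p+s$.

**Definition 2.** A concentrated outcome is a *local equilibrium* if $\ell(v,s)\ge0$ for all small feasible $(v,s)$. A local equilibrium is *strict* if this inequality is strict for small $(v,s)\ne(0,0)$. It is *strict to second order* if, for some $\eta>0$,
$$\ell(v,0)\ge\eta|v|^2\quad\text{for all small }v.$$

Every Nash equilibrium is a local equilibrium. An equilibrium with a negative definite spatial profit Hessian is strict to second order.

## 3. Two moments determine the geometric forces

### 3.1. The necessary condition

**Theorem 1 (Geometric Forces Condition).** *Let $\bar y$ be an interior critical point of $D_\alpha$ satisfying Assumption 1. If $(\bar y,\bar p)$ is a local equilibrium, then $\mathbf\Psi\succeq\xi\mathbf\Phi$. If it is strict to second order, then $\mathbf\Psi\succ\xi\mathbf\Phi$.*

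*Proof.* We have $m>0$, since any price above $c$ earns a positive profit. A move to $\exp_{\bar y}v$ changes the cost of consumer $x$ by
$$\delta_v(x)=d_{\mathcal M}(x,\exp_{\bar y}v)^\alpha-d_{\mathcal M}(x,\bar y)^\alpha .$$
The triangle inequality gives $|\delta_v|\le\alpha(\operatorname{diam}\mathcal M)^{\alpha-1}|v|$ everywhere. Taylor's formula for $D_\alpha$, and bounded convergence applied to $(\delta_v^2-\langle g,v\rangle^2)/|v|^2$, give respectively
$$
\mathbb E\,\delta_v=\tfrac12\mathbf\Psi[v]+o(|v|^2),\qquad \mathbb E\,\delta_v^2=\mathbf\Phi[v]+o(|v|^2). \tag{3.1}
$$

Put $\kappa=(N-1)/N$, so that $\xi=\beta(2\kappa-1)$. The deviating firm is chosen with probability $F(\delta_v)/N$, where, by the geometric series,
$$
\begin{aligned}
F(z)=\frac1{1+\kappa(e^{\beta z}-1)}
&=1-\kappa\big(\beta z+\tfrac12\beta^2z^2\big)+\kappa^2\beta^2z^2+O(|z|^3)\\
&=1-\kappa\beta\big(z-\tfrac12\xi z^2\big)+O(|z|^3).
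\end{aligned}\tag{3.2}
$$
At $z=\delta_v(x)$ the remainder is $O(|v|^3)$ uniformly in $x$. Averaging and using (3.1),
$$
\ell(v,0)=\frac mN\big(1-\mathbb E F(\delta_v)\big)=\frac{m\kappa\beta}{2N}\,(\mathbf\Psi-\xi\mathbf\Phi)[v]+o(|v|^2).
$$
Both claims follow on dividing by $|v|^2$ and letting $v\to0$ along any ray. ∎

Economically, a move exposes the firm to a lottery over cost changes, with one outcome for each consumer. The firm dislikes the mean of this lottery, which is the centripetal force. For $N>2$, its choice probability is convex near zero, so it gains from the second moment, which is the centrifugal force. The rate of exchange between them is the Arrow–Pratt ratio $\xi=-F''(0)/F'(0)$.

**Corollary 1 (Ordinary strictness).** *Let $\bar y$ be as in Theorem 1. A concentrated Nash equilibrium at $\bar y$, strict or not, satisfies $\mathbf\Psi\succ\xi\mathbf\Phi$ unless $\mathbf\Psi-\xi\mathbf\Phi$ is singular. For $N\ge3$, this exception can occur only at*
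$$\beta=\bar\beta\triangleq\frac N{N-2}\,\lambda_{\min}(\mathbf\Phi^{-1}\mathbf\Psi).$$

*Proof.* A nonsingular positive semidefinite matrix is positive definite, which gives the first claim. For small $w\neq0$ we have $g(\exp_{\bar y}w)=-\alpha|w|^{\alpha-2}w$, so $\mathbf\Phi\succ0$. Hence $\mathbf\Psi-\xi\mathbf\Phi$ is positive semidefinite and singular exactly when $\xi=\lambda_{\min}(\mathbf\Phi^{-1}\mathbf\Psi)$. ∎

### 3.2. The same series gives the price and a converse

Theorem 1 did not require the value of the markup. We can recover it because a price change simply adds a constant to $\delta_v$.

**Proposition 1.** *Let $\bar y$ be as in Theorem 1. Then $(\bar y,\bar p)$ is a local equilibrium that is strict to second order if and only if $m=\frac{N}{\beta(N-1)}$ and $\mathbf\Psi\succ\xi\mathbf\Phi$. In that case it is also a strict local equilibrium.*

*Proof.* We have $N\ell(v,s)=m-(m+s)\,\mathbb EF(\delta_v+s)$. By (3.2), $N\ell(0,s)=(m\kappa\beta-1)s+O(s^2)$. At a local equilibrium $m>0$, so both signs of $s$ are feasible and $m\kappa\beta=1$. This is the stated markup, and Theorem 1 gives the inequality.

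Conversely, let $m\kappa\beta=1$. Apply (3.1) and (3.2), noting that $s\,\mathbb E\delta_v=O(|s||v|^2)$ and $\kappa\beta-\xi/2=\beta/2$. This gives
$$
N\ell(v,s)=\tfrac12(\mathbf\Psi-\xi\mathbf\Phi)[v]+\tfrac12\beta s^2+o(|v|^2+s^2).
$$
The quadratic form is positive definite when $\mathbf\Psi\succ\xi\mathbf\Phi$. ∎

## 4. Strict equilibrium survives at the threshold on the Hotelling segment

The exception in Corollary 1 does occur, even when all joint deviations in price and location are allowed. Take $\mathcal M=[-\frac12,\frac12]$, $\alpha=2$ and $\bar y=0$. Then $D_2(y)=y^2+\frac1{12}$ and $g(x)=-2x$, so
$$\mathbf\Psi=2,\qquad \mathbf\Phi=\tfrac13,\qquad \bar\beta=\frac{6N}{N-2}.$$
The cost is smooth here, so the two matrices of Remark 1 agree.

**Proposition 2.** *In this market, let $N\ge8$ and $m=\frac N{\beta(N-1)}$. Concentration at $0$ is a strict global Nash equilibrium if $\beta\le\bar\beta$, and is not a local equilibrium if $\beta>\bar\beta$.*

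The proof is in Appendix B. For example, let $N=8$, $\beta=8$ and $\bar p=c+\frac17$. Every unilateral deviation strictly lowers profit, yet $\xi=6$ and $\mathbf\Psi=\xi\mathbf\Phi$. Theorem 2 of LK therefore requires either the second-order meaning of "strict" or a weak inequality. Theorem 1 proves both versions.

## 5. Concluding Remarks

**The role of geometry.** The proof of Theorem 1 uses only the uniform bound on $\delta_v$ and the two moments (3.1). It therefore applies to any consumer distribution and any cost that is uniformly Lipschitz in the firm's location, provided the analogue of Assumption 1 holds. Curvature and the cut locus enter through the values of the two matrices and need no separate treatment.

**The threshold.** Under the hypotheses of Proposition 1, with $N\ge3$ and the equilibrium markup, concentration is a strict local equilibrium below $\bar\beta$ and fails above it. At $\bar\beta$ the second-order test is silent, and concentration can still be a strict global equilibrium.

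## Appendix A. The almost-everywhere Hessian

This appendix treats the alternative matrix of Remark 1. The results above do not depend on it.

**Proposition 3.** *Let $\bar y$ be interior and $(\alpha,d)\ne(1,1)$. In place of Assumption 1, suppose that $y\mapsto d_{\mathcal M}(x,y)^\alpha$ is twice differentiable at $\bar y$ for almost every $x$, with an integrable Hessian of mean $\mathbf\Psi^{\rm ae}$. Then both conclusions of Theorem 1 hold with $\mathbf\Psi^{\rm ae}$ in place of $\mathbf\Psi$.*

*Proof.* Suppose that $(\bar y,\bar p)$ is a local equilibrium with $\ell(v,0)\ge\eta|v|^2$ for small $v$, where $\eta\ge0$. Fix a unit vector $u$ and put $Q_t=(\delta_{tu}+\delta_{-tu})/t^2$. Expansion (3.2) and the second formula of (3.1) do not involve $\nabla^2D_\alpha$. Applied to $v=\pm tu$, they give
$$
\liminf_{t\to0}\mathbb E\,Q_t\ge\xi\mathbf\Phi[u]+\frac{2N\eta}{m\kappa\beta}.
$$
Almost everywhere, $Q_t$ converges to the classical Hessian evaluated at $u$. By Fatou's lemma, it suffices to bound $Q_t$ above by an integrable function independent of $t$, since then $\limsup\mathbb E\,Q_t\le\mathbf\Psi^{\rm ae}[u]$.

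We use the standard semiconcavity argument for distance functions (compare Lytchak and Huckemann, 2025, Lemma 3.1). Below, $C$ denotes constants independent of $x$ and of small $t$. Choose a closed interior ball $B$ of radius $\varepsilon$ about $\bar y$ such that $d_{\mathcal M}^2$ is smooth near $B\times B$. For $x\ne\bar y$, write
$$y_\pm=\exp_{\bar y}(\pm tu),\qquad r=d_{\mathcal M}(x,\bar y),\qquad r_\pm=d_{\mathcal M}(x,y_\pm).$$
Let $x'$ lie on a shortest path from $\bar y$ to $x$, at distance $\rho=\min(r,\varepsilon)$ from $\bar y$. Then
$$
r_\pm-r\le d_{\mathcal M}(x',y_\pm)-\rho\le\frac{d_{\mathcal M}(x',y_\pm)^2-\rho^2}{2\rho}.
$$
Add the two inequalities. Since $d_{\mathcal M}^2$ is smooth on $B\times B$ and $r/\rho$ is bounded, we obtain $r_++r_--2r\le Ct^2/r$.

Next, for $0\le a\le\operatorname{diam}\mathcal M$,
$$
a^\alpha-r^\alpha\le\alpha r^{\alpha-1}(a-r)+C(1+r^{\alpha-2})(a-r)^2 .
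$$
For $\alpha\ge2$ this is Taylor's formula. For $1\le\alpha\le2$ it follows on multiplying the concavity bound $a^{\alpha-1}\le r^{\alpha-1}+(\alpha-1)r^{\alpha-2}(a-r)$ by $a$.

Taking $a=r_\pm$ and using $|r_\pm-r|\le|t|$ gives $Q_t\le C(1+r^{\alpha-2})$. This function is integrable because $\alpha+d>2$. ∎

## Appendix B. Global deviations on the segment

*Proof of Proposition 2.* The claim for $\beta>\bar\beta$ follows from Theorem 1. Let $\beta\le\bar\beta$, and note that $\bar\beta\le8$. Consider a deviation $(y,\bar p+s)\ne(0,\bar p)$ with market share $q\in(0,1)$. In the spirit of the share inversion of Berry (1994), we express the price in terms of $q$. Put
$$
k=N-1,\qquad h=\beta|y|\le4,\qquad a=\beta s+\frac{h^2}{\beta},\qquad z=\frac{1-q}{kq}.
$$
The loss is $\ell=m/N-(m+s)q$. Since $\beta m=N/k$,
$$
\beta\ell/q=z-1-\beta s. \tag{B.1}
$$
If $h=0$, then $\beta s=\log z\ne0$, so $\ell>0$. From now on let $h>0$.

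**Part 1 (Inverting demand).** The variable $\beta(y^2-2xy+s)$ is uniform on $[a-h,a+h]$. Hence
$$
q=\frac1{2h}\int_{a-h}^{a+h}\frac{du}{1+ke^u}=\frac1{2h}\log\frac{k+e^{h-a}}{k+e^{-h-a}},
\qquad\text{that is,}\qquad ke^a=\frac{\sinh(h(1-q))}{\sinh(hq)}.
$$
With $H(t)=\log(\sinh t/t)$, equation (B.1) becomes
$$
\beta\ell/q=(z-1-\log z)-R,\qquad R\triangleq H(h(1-q))-H(hq)-\frac{h^2}\beta .
$$
The term in parentheses is nonnegative. We show that it exceeds $R$.

**Part 2 (A bound on $R$).** Let $G(t)=t^2/6-H(t)$. Euler's product $\sinh t/t=\prod_{n\ge1}\big(1+t^2/(n\pi)^2\big)$ shows that $H$ is increasing for $t>0$. Together with $\sum_{n\ge1}(n\pi)^{-2}=\frac16$ and $\pi^2<10$, it gives
$$
G'(t)=\sum_{n\ge1}\frac{2t^3}{n^2\pi^2(n^2\pi^2+t^2)}\ge\frac{t^3}{130}\qquad(0<t\le4), \tag{B.2}
$$
where we kept only the first term. Set $b=1-Nq$ and $w=h^2/(3N)$. Since $1/\beta\ge(1-2/N)/6$,
$$
R\le bw-\big[G(h(1-q))-G(hq)\big]. \tag{B.3}
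$$

**Part 3 (Three ranges of the share).** If $q\ge\frac12$, then $R<0$ because $H$ is increasing. If $\frac1N\le q<\frac12$, then $b\le0$ and the bracket in (B.3) is positive, so again $R<0$.

Finally, let $q<\frac1N\le\frac18$. Then $(1-q)^4-q^4>\frac12$, and (B.2) gives
$$
G(h(1-q))-G(hq)>\frac{h^4}{1040}>\frac{h^4}{18N^2}=\frac{w^2}2 .
$$
Thus $R<bw-w^2/2\le b^2/2$. On the other hand, $z>1$ and $1-1/z=b/(1-q)\ge b>0$, so
$$
z-1-\log z=\int_1^z\Big(1-\frac1u\Big)du\ge\int_1^z\Big(1-\frac1u\Big)\frac{du}{u^2}=\frac12\Big(1-\frac1z\Big)^2\ge\frac{b^2}2>R .
$$
Every deviation therefore has $\ell>0$. ∎
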